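# Chvátal rank of infeasible systems with few capacity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we bound the number of rounds of integer rounding (Chvátal–Gomory cuts) needed to refute an infeasible pure integer system. Suppose the system consists of finite integer bounds on the variables and $m$ further constraints with integer coefficients of absolute value at most $\Delta$. We show that a number of rounds polynomial in $m$ and $\log\Delta$ suffices, regardless of the number of variables, the bounds and the right-hand sides. The same holds for the path formulation of an infeasible unsplittable routing problem with $m$ arcs and integer demands at most $\Delta$. The main step shows that every rational polyhedron in $\mathbb R^d$ without integer points has Chvátal rank $O(d^5\log^6 2d)$, where the classical bound is $d^{O(d)}$. It follows that the Chvátal rank of any rational polyhedron given by an integer constraint matrix is polynomial in the number of variables and the largest subdeterminant.

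## 1 Introduction

We study integer rounding on the polytope

$$
S=\Big\{z\in\mathbb R^N_+\ :\ \sum_{i\in B}z_i=u_B\ \ (B\in\mathcal B),\quad Az\in D\Big\}. \tag{1}
$$

Here $|N|=n$, $\mathcal B$ is a partition of $N$ into *blocks*, and $u_B\in\mathbb Z_+$. The matrix $A\in\mathbb Z^{m\times N}$ has entries of absolute value at most $\Delta$, where $\Delta\ge1$ is an integer, and $D\subseteq\mathbb R^m$ is an arbitrary rational polyhedron. In network design, a block lists the paths allowed for a commodity, $Az$ is the vector of arc loads, and $D$ expresses the capacities. A block with two elements models a variable with a lower and an upper bound.

Our starting point is the work of Atamtürk and Günlük [2] on the network design arc set with variable upper bounds. Its pure integer restrictions are the *unsplittable flow arc set*

$$
\mathcal R=\Big\{y\in\mathbb Z_+,\ z\in\{0,1\}^N\ :\ \sum_{i\in N}a_iz_i\le a_0+y\Big\}
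$$

and the *binary knapsack set* $\mathcal K$, in which $y=0$. The c-strong inequalities [7] and the $k$-split c-strong inequalities [3] for $\mathcal R$ arise from scaling the capacity row and rounding once. In [2] they are strengthened by mixed-integer rounding, and further facets are obtained by rounding twice.

This raises the question of how far plain rounding gets when it is repeated, and whether the number of repetitions must grow with the number of commodities. The basic case is that of a system without integer solutions, since a valid inequality can be derived by refuting the values of its left-hand side one at a time. Our main result is that in this case the number of rounds depends only polylogarithmically on the number of variables and the size of the coefficients.

**Theorem 1** *If the polytope $S$ in (1) contains no integer point, then its Chvátal rank is $O\big((m\log(2mn\Delta))^{32}\big)$.*

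For bounded variables and for unsplittable routing, the dependence on $n$ disappears altogether (Corollaries 13 and 14). The exponent is not optimized, but the rank can be as large as $\Omega(m\log\Delta)$ (Remark 16). The proof rests on a result about general polyhedra.

**Theorem 2** *Every rational polyhedron in $\mathbb R^d$ that contains no integer point has Chvátal rank $O(d^5\log^6 2d)$.*

The rest of this section reviews earlier rank bounds and the known results that we use. Section 2 proves a descent lemma for iterated closures. Section 3 derives Theorem 2 and its consequences for polyhedra that do contain integer points. Section 4 proves Theorem 1 and applies it to routing and to arc sets.

We write $v(H)=\sum_{i\in H}v_i$ and $(s)^+=\max\{s,0\}$. For a real number $s$, $\|s\|$ is its distance to the nearest integer. An *integer form* is a linear function with integer coefficients. The continuous relaxation of a set is denoted by $\operatorname{relax}(\cdot)$.

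### 1.1 Chvátal closures

The *closure* $P'$ of a rational polyhedron $P$ consists of the points of $P$ that satisfy $f(x)\ge\lceil\min_Pf\rceil$ for every integer form $f$ bounded below on $P$. Let $P^{(0)}=P$ and $P^{(t+1)}=(P^{(t)})'$. These sets are rational polyhedra, and they reach the integer hull after finitely many rounds [9, 18]. The number of rounds needed is the *Chvátal rank*, denoted by $\operatorname{rank}(P)$.

**Observation 3** *Let $P$ and $Q$ be rational polyhedra.*

1. *If $P'\ne\emptyset$ and the integer form $f$ is bounded below on $P$, then $\min_Pf\le\lfloor\min_{P'}f\rfloor$.*
2. *If $F$ is a face of $P$, then $F^{(t)}=F\cap P^{(t)}$ for all $t$.*
3. *If an affine map with integer coefficients sends $P$ into $Q$, then it sends $P^{(t)}$ into $Q^{(t)}$ for all $t$.*

Parts 1 and 3 follow from the definition. Part 2 is due to Schrijver [18]; see [19, Section 23.1]. The next lemma is the standard way to pass from refutations to valid inequalities [10, 12].

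**Lemma 4** *Let $f$ be an integer form, $\beta\in\mathbb Z$ and $g\ge0$, with $f\le\beta+g$ on $P$. Suppose that for every integer $v>\beta$, the slice $P\cap\{f=v\}$ has no integer point and has rank at most $\tau$. Then $f\le\beta$ holds after $1+\lfloor g\rfloor(\tau+1)$ rounds.*

**Proof** One round gives $f\le\beta+\lfloor g\rfloor$. Suppose $f\le v$ on $P^{(t)}$ for an integer $v>\beta$. The face $P^{(t)}\cap\{f=v\}$ lies in the slice, so Observation 3 gives $f<v$ on $P^{(t+\tau)}$. One more round gives $f\le v-1$. ∎

### 1.2 Earlier rank bounds

Cook, Coullard and Turán [11] showed that the rank of a rational polyhedron in $\mathbb R^d$ without integer points is bounded by a function of $d$ alone. Their argument follows the recursion of Lenstra [15]. It removes the slices in a flat direction one after another, and gives the bound $d^{O(d)}$. Chvátal, Cook and Hartmann [10] gave examples of rank $d$. We know of no earlier subexponential upper bound. Cook, Gerards, Schrijver and Tardos [12] used the result of [11] to bound the rank of $\{x:Ax\le b\}$ in terms of $d$ and the largest subdeterminant of $A$. That bound is also at least exponential in $d$.

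Polynomial bounds are known inside the cube $[0,1]^d$. There the rank is at most $d$ if there is no integer point [6], and $O(d^2\log d)$ in general [14]. For $S$, such bounds grow with the number of variables. Dadush and Tiwari [13] convert enumerative branching proofs into cutting-plane proofs, which bounds the rank in terms of the size of the branching tree.

Bhardwaj and Narayanan [5] recently proved that the *split* rank of a pure integer polyhedron is polynomial in its encoding length. That result does not carry over to integer rounding. The triangle with vertices $(0,0)$, $(0,1)$, $(k,\frac12)$ has split rank one and Chvátal rank $\Omega(k)$; see [19, Chapter 23]. This example also shows that Theorems 1 and 2 need the assumption that there is no integer point.

### 1.3 Flatness

We use the flatness theorem with the bound of Reis and Rothvoss [17].

**Theorem 5** *There is a nondecreasing positive integer function $\omega(d)=O(d\log^32d)$ with the following property. If a nonempty translate of a rational polyhedron in $\mathbb R^d$ contains no integer point, then some nonzero integer form varies by at most $\omega(d)$ on it.*

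The theorem is usually stated for convex bodies. A translate of a lower-dimensional rational polyhedron has width zero in some integer direction. For an unbounded full-dimensional one, intersect it with growing balls. All these bodies contain a common ball, so only finitely many integer forms can be flat for them.

## 2 Basic properties of iterated closures

We read the sequence of closures backwards. Starting from a point that survives many rounds, we give up a few rounds at a time in exchange for a point at which more integer forms take integer values. A single potential function accounts for all these steps, which avoids the recursion in [11].

Let $P$ be a rational polyhedron. For integer forms $f_1,\dots,f_r$, define the sets of affine functions

$$
V_i=\operatorname{span}\{1,f_1,\dots,f_i\},\qquad M_i=\mathbb R+\mathbb Zf_1+\dots+\mathbb Zf_i\qquad(0\le i\le r).
$$

A *ladder* for $P$ is a sequence $(f_1,\ell_1),\dots,(f_r,\ell_r)$ in which each $\ell_i$ is an affine function with

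$$
\ell_i\ge0\ \text{ on }P,\qquad \ell_i-f_i\in V_{i-1}.
$$

The coefficients of $\ell_i$ need not be integers, and the $f_i$ need not be linearly independent. The first lemma is a randomized form of nearest-plane rounding [4].

**Lemma 6** *For every $g\in V_r$ there is a random vector $\mu\in[-1,1]^r$, with finitely many values and mean zero, such that $g+\sum_i\mu_i\ell_i\in M_r$ always holds.*

**Proof** For $r=0$ we have $V_0=M_0$. For $r\ge1$, write $g\in\gamma f_r+V_{r-1}$ and choose $\mu_r\in\{\lfloor\gamma\rfloor-\gamma,\lceil\gamma\rceil-\gamma\}$ with mean zero. Then $g+\mu_r\ell_r$ is an integer multiple of $f_r$ plus an element of $V_{r-1}$. Conditionally on $\mu_r$, apply induction to that element. ∎

Call $c\in\mathbb R^r$ *admissible* if $\sum_ic_i\ell_i\in M_r$. For positive integers $d\ge r$ and $C$, define

$$
\Psi(c,x)=\sum_{i=1}^rc_i\ell_i(x)+\frac1{4d}\sum_{i=1}^r(c_i-C)^2 . \tag{2}
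$$

Both sums are nonnegative if $c\ge\mathbf 0$ and $x\in P$. The next lemma exploits the fact that when an optimal face is wide, a small change of the objective improves the optimal value. This idea is familiar from the isolation lemma [16].

**Lemma 7** *Let $c\ge\mathbf 1$ be admissible, and let $x\in P^{(t)}$ with $t\ge3$. Then there is a point $x'\in P^{(t-3)}$ for which one of the following holds:*

*(a) $\Psi(c',x')\le\Psi(c,x)-\frac14$ for some admissible $c'\ge\mathbf 0$;*

*(b) $\Psi(c,x')\le\Psi(c,x)$, and $f_1(x'),\dots,f_r(x')$ are integers.*

**Proof** Let $f$ be the linear part of $\sum_ic_i\ell_i$. It is an integer form, and it is bounded below on $P$. Let $\nu_s$ be its minimum over $P^{(s)}$, and let $\beta=\lfloor f(x)\rfloor$. By Observation 3(1), $\nu_{t-2}\le\nu_{t-1}\le\beta$.

If $\nu_{t-2}<\beta$, then $\nu_{t-3}\le\beta-1$, and (a) holds with $c'=c$. So assume $\nu_{t-2}=\nu_{t-1}=\beta$. Then $F=P^{(t-2)}\cap\{f=\beta\}$ is a face of $P^{(t-2)}$, and $F'=F\cap P^{(t-1)}$ is nonempty. Every $y\in F$ satisfies $\Psi(c,y)\le\Psi(c,x)$.

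For each $i$, apply Lemma 6 to $\ell_i-f_i\in V_{i-1}$ and take any outcome. This gives a function

$$
b_i=\ell_i+\sum_{j<i}\mu_{ij}\ell_j\ \in\ f_i+M_{i-1},\qquad|\mu_{ij}|\le1 .
$$

Suppose that $b_i(y)-b_i(y')\ge1$ for some $i$ and some $y,y'\in F$. Let $v=(\mu_{i1},\dots,\mu_{i,i-1},1,0,\dots,0)$. Both $c+v$ and $c-v$ are admissible and nonnegative, and

$$
\frac{\Psi(c+v,y')+\Psi(c-v,y)}2\ \le\ \Psi(c,x)-\frac12+\frac1{4d}\sum_jv_j^2\ \le\ \Psi(c,x)-\frac14 .
$$

Since $F\subseteq P^{(t-3)}$, one of these two pairs satisfies (a).

Otherwise, the linear part of each $b_i$ is an integer form that varies by less than one on $F$. It is therefore a constant integer on $F'$. This linear part equals $f_i$ plus an integer combination of $f_1,\dots,f_{i-1}$. By induction on $i$, each $f_i$ is an integer on $F'$, so any $x'\in F'$ satisfies (b). ∎

## 3 Polyhedra without integer points

Each time case (b) occurs, we use the flatness theorem to extend the ladder. We state the outcome for a projection of $P$, as this is the form needed in Section 4. Let

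$$
\tau(d)=480\,d^3\omega(d)^2=O(d^5\log^62d).
$$

**Proposition 8** *Let $P\subseteq\mathbb R^n$ be a rational polyhedron and $T\in\mathbb Z^{d\times n}$ with $d\ge1$. If $P^{(t)}\ne\emptyset$ for some $t\ge\tau(d)$, then there are points $x\in P^{(t-\tau(d))}$ and $y\in P$ such that $T(x+y)/2\in\mathbb Z^d$.*

**Proof** Suppose that no such points exist. Multiplying $T$ on the left by a unimodular matrix does not affect this assumption, and we do so freely. Let

$$
w=2\omega(d),\qquad C=8d^2w,\qquad E=Cw+1,
$$

and define $\Psi$ by (2). We perform steps of two types. After $k$ steps of the first type and $r$ of the second, we maintain:

1. a ladder of length $r\le d$ in which $f_1,\dots,f_r$ are the first $r$ rows of $T$;
2. an admissible $c\ge\mathbf 0$ and a point $x\in P^{(t-3(k+r))}$ with $\Psi(c,x)\le rE-k/4$.

We start with the empty ladder and any $x\in P^{(t)}$. Since $\Psi(c,x)\ge0$, these properties force $k+r\le4dE+d$. We obtain a contradiction by showing that another step is always possible.

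Enough rounds remain for another step, because

$$
3(4dE+d+1)=96d^3w^2+15d+3\le\tau(d).
$$

For the same reason, the next point will lie in $P^{(t-\tau(d))}$. Moreover, $\Psi(c,x)\le dE$ and $C\ge16d^2$ give

$$
(c_i-C)^2\le4d^2E=C^2/2+4d^2\le(C-1)^2 .
$$

Hence $c\ge\mathbf 1$, and Lemma 7 applies. In case (a) we pass to $(c',x')$, which is a step of the first type.

In case (b), the first $r$ coordinates of $Tx'$ are integers. We have $r<d$, since otherwise $x=y=x'$ would satisfy the conclusion. Consider the rational polyhedron

$$
Y=\{y\in P:\ f_i(y)=f_i(x'),\ i=1,\dots,r\}.
$$

As $y$ ranges over $Y$, the last $d-r$ coordinates of $T(x'+y)/2$ range over a translate of a rational polyhedron. By assumption, this set contains no integer point. Theorem 5 gives an integer form, which we may take to be primitive, that varies by at most $\omega(d)$ on it. After a unimodular change of the last $d-r$ rows of $T$, row $r+1$ is therefore a form $f_{r+1}$ that varies by at most $w$ on $Y$.

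By linear programming duality, there are real numbers $\lambda_i$ such that

$$
\ell_{r+1}=f_{r+1}-\min_Yf_{r+1}+\sum_{i\le r}\lambda_i\big(f_i-f_i(x')\big)
$$

is nonnegative on $P$. The pair $(f_{r+1},\ell_{r+1})$ extends the ladder, and $\ell_{r+1}(x')\le w$.

Apply Lemma 6 to $C(\ell_{r+1}-f_{r+1})\in V_r$, and let $c'=(c+\mu,C)$. Every outcome of $c'$ is nonnegative and admissible for the extended ladder. As $\mu$ has mean zero,

$$
\mathbb E\,\Psi(c',x')\le\Psi(c,x')+Cw+\frac r{4d}\le\Psi(c,x)+E .
$$

An outcome that does not exceed this mean completes a step of the second type. ∎

**Proof of Theorem 2** Let $T$ be the identity. If $P^{(\tau(d))}$ were nonempty, Proposition 8 would give an integer point $(x+y)/2$ of $P$. Hence $\operatorname{rank}(P)\le\tau(d)$. ∎

### 3.1 Polyhedra with integer points

We now combine Theorem 2 with the scaling of objective functions used in [6, 14]. We need two results of [12]; see [19, Theorems 17.2 and 17.4]. Let $P=\{x\in\mathbb R^d:Ax\le b\}$ contain an integer point, where $A$ is integral and all its subdeterminants have absolute value at most $\Gamma\ge1$.

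- Every optimal solution of a linear program over $P$ is within $\ell_\infty$-distance $d\Gamma$ of an optimal integer solution.
- The integer hull of $P$ is described by inequalities whose left-hand sides have integer coefficients of absolute value at most $d^{2d}\Gamma^d$.

**Corollary 9** *Let $P\subseteq\mathbb R^d$ be a rational polyhedron.*

1. *If $P\subseteq[0,k]^d$ for an integer $k\ge1$, then $\operatorname{rank}(P)=O\big(d^2k\log(2dk)\,\tau(d)\big)$.*
2. *If $P=\{x:Ax\le b\}$, where $A$ is integral with all subdeterminants at most $\Gamma\ge1$ in absolute value, then $\operatorname{rank}(P)=O\big(d^4\Gamma^2\log(2d\Gamma)\,\tau(d)\big)$.*

**Proof** By Theorem 2 we may assume that $P$ contains an integer point. Call an integer vector $h$ *settled* at round $t$ if the maximum of $hx$ over $P^{(t)}$ equals its maximum over the integer points of $P$. For each left-hand side $h$ in a description of the integer hull, we construct integer vectors $h=h^0,h^1,\dots,h^s=\mathbf 0$ and settle them in reverse order.

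1. By Cramer's rule we may assume $\|h\|_\infty\le(dk)^d$. Obtain $h^j$ by rounding the entries of $h/2^j$ toward zero, so that $s=O(d\log2dk)$ and $h^j-2h^{j+1}\in\{0,\pm1\}^d$. Suppose $h^{j+1}$ is settled at round $t$, with optimal integer point $z$. Then $h^jx\le h^jz+dk$ on $P^{(t)}$. By Lemma 4 and Theorem 2, $O(dk\,\tau(d))$ more rounds settle $h^j$.

2. Assume $\|h\|_\infty\le d^{2d}\Gamma^d$, and let $x^*$ maximize $hx$ over $P$. Write $h=\sum_{i\in I}\lambda_iA_i$, where $\lambda\ge\mathbf 0$ and the rows $A_i$, $i\in I$, are linearly independent and tight at $x^*$. Cramer's rule gives $\lambda_i\le d\Gamma\|h\|_\infty$. For $j\ge1$ let $h^j=\sum_{i\in I}\lfloor\lambda_i/2^j\rfloor A_i$. Then $s=O(d\log2d\Gamma)$, the point $x^*$ is optimal for every $h^j$, and $h^j-2h^{j+1}=\sum_{i\in I}\eta_iA_i$ with $0\le\eta_i<2$.

   Suppose $h^{j+1}$ is settled at round $t$, and choose an optimal integer point $z$ for it with $\|z-x^*\|_\infty\le d\Gamma$. For $x\in P^{(t)}$,
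   $$
   h^j(x-z)\le\sum_{i\in I}\eta_iA_i(x^*-z)\le2d^3\Gamma^2 .
   $$
   Thus $O(d^3\Gamma^2\tau(d))$ more rounds settle $h^j$. ∎

## 4 Systems with few capacity constraints

We return to the polytope $S$. From here through Section 4.3, $a_i$ denotes column $i$ of $A$.

The plan is to apply Proposition 8 with a matrix $T$ that has few rows, obtained mainly by scaling and rounding the capacity rows. A point $p\in S$ with $Tp$ integral can be rounded to an integer solution unless a certain set of variables has small total value. We show that all but a few of these variables can then be fixed at zero, and that this happens only a few times.

### 4.1 Variables with small total value

**Proposition 10** *Let $P\subseteq\mathbb R^N_+$ be a rational polyhedron, $R$ a positive integer, and $\sigma=800R^5\lceil\log_2n\rceil$. Suppose that $t\ge\sigma$, $H\subseteq N$, and $x(H)\le R$ for some $x\in P^{(t)}$. Then some point of $P^{(t-\sigma)}$ has at most $4R$ nonzero coordinates in $H$.*

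**Proof** Assume $|H|>4R$. Split $H$ into $d=4R$ parts $H_j$ of size at most $\lceil|H|/4R\rceil$. The functions $f_j(z)=\ell_j(z)=z(H_j)$ form a ladder. Let $C=65R^4$, and start from the admissible vector $c=C\mathbf 1$, for which $\Psi(c,x)\le CR$.

As long as $c\ge\mathbf 0$ and $\Psi\le CR$, we have

$$
(c_j-C)^2\le16R^2C<\frac{C^2}{(R+1)^2},\qquad\text{and hence}\qquad c_j>\frac{CR}{R+1}\ge1 .
$$

So Lemma 7 can be applied repeatedly, and case (a) occurs at most $4CR$ times. After giving up at most $3(4CR+1)\le800R^5$ rounds, we reach a point $x'$ at which all $x'(H_j)$ are integers and $\sum_jc_jx'(H_j)\le CR$. It follows that $x'(H)<R+1$, and therefore $x'(H)\le R$.

At most $R$ parts contain a nonzero coordinate of $x'$. Their union $H'$ has at most $|H|/4+R\le|H|/2$ elements. Pass to the face of $P$ on which the coordinates in $H\setminus H'$ vanish. By Observation 3(2), we can repeat the argument on this face with $H'$ and $x'$. At most $\lceil\log_2n\rceil$ repetitions are needed. ∎

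### 4.2 Scaled capacity rows

Let $\rho$ be the least positive integer with $2^\rho>(3200\,n\Delta\rho^5)^m$. Then $\rho=O(m\log(2mn\Delta))$ and $\rho\ge\max\{m,\log_2n\}$. Put

$$
\delta=\frac1{20\rho},\qquad\epsilon=\frac\delta\rho,\qquad R=800\rho^5,\qquad q=4n\Delta R,
$$

so that $\epsilon^2R=2\rho$. We scale the capacity rows with multipliers from

$$
\Theta=\{0,1/q,\dots,(q-1)/q\}^m,\qquad|\Theta|=q^m<2^\rho .
$$

For any $\theta_1,\dots,\theta_\rho\in\Theta$, two different subsets of indices have the same sum modulo $\mathbb Z^m$. Thus

$$
\sum_{s=1}^\rho\eta_s\theta_s\in\mathbb Z^m\quad\text{for some nonzero }\eta\in\{0,\pm1\}^\rho . \tag{3}
$$

For $J\subseteq N$ define

$$
\|\theta\|_J=\max\big\{\|\theta\cdot(a_i-a_j)\|\ :\ i,j\in J\text{ lie in the same block}\big\},
$$

with $\|\theta\|_\emptyset=0$. This quantity is symmetric and subadditive in $\theta$, depends only on $\theta$ modulo $\mathbb Z^m$, and does not increase when $J$ shrinks.

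Fix $J$, and choose a reference element $j(B)\in J\cap B$ in each block that meets $J$. For $i\in J\cap B$ let $\bar a_i=a_i-a_{j(B)}$. Call $\theta\in\Theta$ *major* if $\|\theta\|_J\le\delta$. For a major $\theta$, write

$$
\theta\cdot\bar a_i=h_i(\theta)+w_i(\theta),\qquad h_i(\theta)\in\mathbb Z,\quad|w_i(\theta)|\le\delta\qquad(i\in J),
$$

and set $h_i(\theta)=w_i(\theta)=0$ for $i\notin J$.

**Lemma 11** *The vectors $h(\theta)$ with $\theta$ major span a space of dimension at most $m+\rho$.*

**Proof** Take any major $\theta_1,\dots,\theta_\rho$, and let $\eta$ be as in (3). The vector $\sum_s\eta_sw(\theta_s)$ is integral, and its entries have absolute value at most $\rho\delta<1$. Hence it is zero, so the vectors $w(\theta)$ span a space of dimension less than $\rho$. The vectors $h(\theta)+w(\theta)$ depend linearly on $\theta$, so they lie in a space of dimension at most $m$. ∎

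The next lemma uses a character sum in the manner of the analytic approach to dense subset sum problems; see, for example, [1].

**Lemma 12** *Let $p\in S$ be such that $Ap$, the coordinates $p_i$ for $i\notin J$, and the numbers $h(\theta)\cdot p$ for all major $\theta$ are integral. If $S$ contains no integer point, then there are $\theta\in\Theta$ and $H\subseteq J$ with*

$$
\|\theta\|_J>\delta,\qquad\|\theta\|_{J\setminus H}\le\epsilon,\qquad p(H)\le R/2 . \tag{4}
$$

**Proof** Suppose that no pair satisfies (4). We construct an integer point of $S$.

Write $p=p^0+p^1$, where $p^0_i=(\lfloor p_i\rfloor-R)^+$ for $i\in J$ and $p^0_i=p_i$ otherwise. Then $p^0$ is a nonnegative integer vector and $p^1$ is supported on $J$. For $i\in J$ we have $\min\{p_i,R\}\le p^1_i<R+1$. For each block, $n_B=p^1(B)=u_B-p^0(B)$ is an integer.

From each block $B$ make $n_B$ draws, each returning $i$ with probability $p^1_i/n_B$, with all draws independent. Let $Z_i$ be $p^0_i$ plus the number of times $i$ is drawn. Then $Z$ is a nonnegative integer vector that satisfies the block equations, and $\mathbb EZ=p$. Since $Ap\in D$, it suffices to show that $AZ=Ap$ with positive probability.

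The vector $A(Z-p)$ is integral, and its entries have absolute value less than $2n(R+1)\Delta\le q$. Writing $\mathrm e(s)=\exp(2\pi\sqrt{-1}\,s)$, we therefore have

$$
\Pr[AZ=Ap]=q^{-m}\sum_{\theta\in\Theta}\varphi(\theta),\qquad\varphi(\theta)=\mathbb E\,\mathrm e\big(\theta\cdot A(Z-p)\big). \tag{5}
$$

We claim that $\operatorname{Re}\varphi(\theta)\ge-\exp(-\rho)$ for every $\theta$. Since $\varphi(\mathbf 0)=1$ and $|\Theta|<2^\rho$, this makes (5) positive.

If $\xi,\xi'$ are independent copies of a real random variable, then $|\sin\pi s|\ge2\|s\|$ gives

$$
|\mathbb E\,\mathrm e(\xi)|^2=1-2\,\mathbb E\sin^2\pi(\xi-\xi')\le1-8\,\mathbb E\|\xi-\xi'\|^2 . \tag{6}
$$

*Case 1: $\theta$ is not major.* For $j\in J\cap B$ let

$$
H_j=\{i\in J\cap B:\ \|\theta\cdot(a_i-a_j)\|>\epsilon/2\}.
$$

In each block $B$ that meets $J$, let $H_B$ be one of these sets with the least value of $p^1(H_j)$, and let $H$ be the union of the $H_B$. Then $\|\theta\|_{J\setminus H}\le\epsilon$. As (4) fails, $p^1(H)\ge\min\{p(H),R\}>R/2$.

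For two independent draws $I,I'$ from a block with $n_B>0$, conditioning on $I'$ gives

$$
\mathbb E\|\theta\cdot(a_I-a_{I'})\|^2\ge\frac{\epsilon^2}4\cdot\frac{p^1(H_B)}{n_B}.
$$

Multiplying (6) over all draws, we get

$$
|\varphi(\theta)|^2\le\exp\big(-2\epsilon^2p^1(H)\big)\le\exp(-\epsilon^2R)=\exp(-2\rho).
$$

*Case 2: $\theta$ is major.* The vector $Z-p$ is supported on $J$ and sums to zero on every block. Thus $\theta\cdot A(Z-p)=(h+w)\cdot(Z-p)$, where $h=h(\theta)$ and $w=w(\theta)$. Since $h\cdot(Z-p)$ is an integer, $\varphi(\theta)$ is the product over all draws $I$ of the factors $\mathbb E\,\mathrm e(\xi)$ with $\xi=w_I-\mathbb Ew_I$.

Each $\xi$ has mean zero and satisfies $|\xi|\le2\delta$. Let $v$ be the sum of their variances. Here $\|\xi-\xi'\|=|\xi-\xi'|$, so (6) gives $|\varphi(\theta)|\le\exp(-8v)$. This proves the claim if $v\ge\rho/8$.

Now let $v<\rho/8$. Each factor has real part at least $\cos4\pi\delta>\frac12$. Its imaginary part has absolute value

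$$
|\mathbb E(\sin2\pi\xi-2\pi\xi)|\le\frac{(2\pi)^3}6\,\mathbb E|\xi|^3\le83\,\delta\operatorname{Var}\xi .
$$

The absolute values of the arguments of the factors therefore sum to at most $166\,\delta v<\pi/2$. Hence $\operatorname{Re}\varphi(\theta)\ge0$. ∎

### 4.3 The rank bound

**Proof of Theorem 1** Let $d=2m+\rho+4R\rho$, and let $\sigma$ be as in Proposition 10. We show that

$$
\operatorname{rank}(S)\le\rho\,(\tau(d)+\sigma). \tag{7}
$$

Since $d=O(\rho^6)$ and $\sigma=O(\rho^{26})$, the right-hand side is $O(\rho^{31}\log^6\rho)=O(\rho^{32})$.

Suppose (7) fails, and let $t_s=(\rho-s+1)(\tau(d)+\sigma)$. We carry out phases $s=1,\dots,\rho$. At the start of phase $s$ we have disjoint sets $J_s,G_s\subseteq N$ with $|G_s|\le4R(s-1)$, such that the face

$$
F_s=\{z\in S:\ z_i=0\text{ for }i\notin J_s\cup G_s\}
$$

satisfies $F_s^{(t_s)}\ne\emptyset$. Initially $J_1=N$ and $G_1=\emptyset$.

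In phase $s$, use the definitions of Section 4.2 with $J=J_s$. Consider the subgroup of $\mathbb Z^N$ generated by the rows of $A$, the unit vectors indexed by $G_s$, and the vectors $h(\theta)$ with $\theta$ major. By Lemma 11 its rank is at most $d$. Let $T$ have as rows a basis of this subgroup, padded with zero rows to a total of $d$.

Proposition 8, applied to $F_s$, gives points $x\in F_s^{(t_s-\tau(d))}$ and $y\in F_s$ such that $Tp$ is integral for $p=(x+y)/2$. This point satisfies the hypotheses of Lemma 12, so some $\theta_s\in\Theta$ and $H\subseteq J_s$ satisfy (4). As $y\ge\mathbf 0$, we have $x(H)\le2p(H)\le R$.

Proposition 10 now gives a point $x'\in F_s^{(t_{s+1})}$ with at most $4R$ nonzero coordinates in $H$. Set

$$
J_{s+1}=J_s\setminus H,\qquad G_{s+1}=G_s\cup\{i\in H:x'_i>0\}.
$$

Then $x'$ lies in the face $F_{s+1}$ of $F_s$, so $F_{s+1}^{(t_{s+1})}\ne\emptyset$ by Observation 3(2). This completes the phase.

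We have obtained multipliers $\theta_1,\dots,\theta_\rho$ and nested sets $J_s$ with

$$
\|\theta_s\|_{J_s}>\delta,\qquad\|\theta_s\|_{J_{s+1}}\le\epsilon .
$$

Take $\eta$ as in (3), and let $s$ be the last index with $\eta_s\ne0$. Then

$$
\delta<\|\theta_s\|_{J_s}\le\sum_{j<s}\|\theta_j\|_{J_s}\le(\rho-1)\epsilon<\delta,
$$

a contradiction. ∎

### 4.4 Bounded variables, routing and arc sets

In the main applications, interchangeable variables can be merged. This removes $n$ from the bound.

**Corollary 13** *Let $P=\{z\in\mathbb R^N:l\le z\le u,\ Az\in D\}$, with $l,u\in\mathbb Z^N$, $l\le u$, and $A,D$ as in (1). If $P$ contains no integer point, then $\operatorname{rank}(P)=O\big((m^2\log2\Delta)^{32}\big)$.*

**Proof** Group the variables into classes with equal columns. There are at most $(2\Delta+1)^m$ classes. For a class $K$, introduce a block with the two variables $z(K)-l(K)$ and $u(K)-z(K)$. Give the first the column of $K$ and the second the zero column, and replace $D$ by $D-Al$.

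This defines an integer affine map from $P$ into a polytope $S$ of the form (1) with at most $2(2\Delta+1)^m$ variables. An integer point of $S$ would yield one of $P$, by distributing each class total within the bounds. Now apply Theorem 1 and Observation 3(3). ∎

Next consider a directed network with $m$ arcs and rational capacities. Each commodity has an origin, a different destination, and a demand in $\{1,\dots,\Delta\}$. The *path formulation* has a nonnegative variable for each commodity and each simple path between its endpoints. The variables of each commodity sum to one, and each arc has a capacity constraint.

**Corollary 14** *If the commodities have no unsplittable routing within the capacities, then the path formulation has Chvátal rank $O\big((m^2+m\log\Delta)^{32}\big)$, for any number of commodities.*

**Proof** Merge the commodities with the same endpoints and demand into one block $B$. Let $u_B$ be their number, and add their variables path by path. The resulting polytope (1) has at most $\Delta2^m$ variables, and any integer point of it gives an unsplittable routing. Apply Theorem 1 and Observation 3(3). ∎

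If each commodity has its own family of allowed paths, Theorem 1 applies directly, and the number of commodities enters only through its logarithm. Finally, we return to the arc sets of [2].

**Corollary 15** *Let $a_0$ be rational, and suppose that $\kappa$ and all $\kappa a_i$, $i\in N$, are positive integers at most $\Delta$. Let $\alpha z-\gamma y\le\beta$ be valid for $\mathcal R$, where $\alpha,\beta,\gamma$ are integral and $\|\alpha\|_\infty,|\gamma|\le\Delta$. If $\operatorname{relax}(\mathcal R)$ violates this inequality by at most $g\ge0$, then the inequality holds after*

$$
1+\lfloor g\rfloor\cdot O(\log^{32}2\Delta)
$$

*rounds of integer rounding, independently of $|N|$ and $a_0$. The same is true for $\mathcal K$.*

**Proof** Validity for $\mathcal R$ implies $\gamma\ge0$. If $\gamma=0$, the inequality follows from $\mathbf 0\le z\le\mathbf 1$. If $\gamma>0$, then for each integer $v>\beta$ the slice $\alpha z-\gamma y=v$ of $\operatorname{relax}(\mathcal R)$ is bounded and contains no integer point. It has the form in Corollary 13, with the two rows $(\kappa a,-\kappa)$ and $(\alpha,-\gamma)$. Lemma 4 gives the result. For $\mathcal K$, omit $y$; all slices are then bounded. ∎

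**Remark 16** *The bounds in Theorem 1 and Corollary 13 cannot be reduced below $\Omega(m\log\Delta)$.*

Buresh-Oppenheim et al. [8] give unsatisfiable formulas with $k$ variables and $O(k)$ clauses of constant width $w$ whose standard linear relaxations have Chvátal rank $\Omega(k)$. Turn each clause into an equation by adding an integer slack variable in $[0,w-1]$. Within the variable bounds, the two sides of each equation differ by at most $2w$.

Split the equations into $m$ groups of $O(k/m)$ equations each. Add up each group with weights $1,2w+1,(2w+1)^2,\dots$. The resulting $m$ equations still have no integer solution within the bounds, and $\log\Delta=O(k/m)$. Their relaxation contains the original one, so its rank is $\Omega(k)$ by Observation 3(3).

## 5 Concluding remarks

We showed that integer rounding refutes an infeasible system of the form (1) in a number of rounds polynomial in the number of capacity rows and in the logarithms of the number of variables and the largest coefficient. For bounded variables, the worst-case rank is $(m\log2\Delta)^{\Theta(1)}$. For general rational polyhedra without integer points, the rank is polynomial in the dimension.

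These results bound the depth of a derivation. They give no polynomial bound on the number of cuts and no efficient way to find them. They also concern pure integer sets only, so among the sets in [2] they cover $\mathcal R$ and $\mathcal K$ but not those with continuous flows. The best possible exponents in Theorems 1 and 2 remain open.
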